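# The Critical Feedback Rate of the Binary Broadcast Erasure Channel with One-Sided State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the two-user binary broadcast erasure channel with independent erasures, in which one receiver describes its channel state over a rate-limited link and the other is silent. We prove that the global-feedback sum-capacity is attained if and only if the feedback rate is at least the entropy of that state. The converse covers all erasure probabilities in (0,1) and all codes, linear or not. For equal erasure probabilities, we show that a smaller total rate suffices when both receivers report, and that a previously proposed distortion-based outer-bound is false.

## I. Introduction

Delayed channel state information (CSI) enlarges the capacity region of the two-user broadcast erasure channel (BEC), and the CSI of a single receiver yields the entire gain [2]. It is natural to ask how far this feedback can be compressed before the sum-rate suffers.

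Vahid [1] proposed an outer-bound governed by the Hamming distortion attainable over the feedback link. For equal erasure probabilities, it would imply that the sum-capacity falls as soon as the feedback rate drops below the entropy of the state. We show that this bound is false, even at the sum-rate point, so it does not locate the critical rate. We then determine the critical rate by a different method, for unequal erasure probabilities as well. It is the full entropy.

The difficulty is that an optimal code might need feedback in only some of its slots. This does happen when both receivers report. We show that it cannot happen with a silent receiver, because the code must then behave like automatic repeat request (ARQ), down to the geometric law of the number of repetitions.

**Related Literature:** The capacity region with global delayed CSI is given in [3], [4]. One-sided feedback was studied in [5], and Lin, Wang and Vahid [2] showed that it attains the global region. The outer-bound of [6] treats uncoded state reports that are lost at random, and does not cover coded feedback. Wu and Wigger [7] give inner-bounds for broadcast channels with rate-limited feedback. Our converse draws on Marton's transportation inequality [8], on the decay of correlations when random coordinates are revealed [9], and on an entropic analogue of the Friedgut–Kalai–Naor theorem [10].

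## II. Problem Formulation

We use the model of [1], allowing unequal erasure probabilities. A transmitter sends independent uniform messages $W_F,W_N$ of rates $R_F,R_N$ to receivers $\mathsf{Rx}_F,\mathsf{Rx}_N$ using bits $X_1,\dots,X_n$. Each bit is erased at $\mathsf{Rx}_F$ with probability $\delta_F\in(0,1)$ and at $\mathsf{Rx}_N$ with probability $\delta_N\in(0,1)$, independently over time and across users. Put
$$\delta=\delta_F,\qquad q=1-\delta_F,\qquad p=1-\delta_N,\qquad \rho=1-\delta_F\delta_N=q+\delta p .$$
Logarithms are binary, and $h$ is the binary entropy function.

Let $S\subseteq[n]$ be the set of slots heard by $\mathsf{Rx}_F$. For a set $A$, we write $A_i$ for the indicator of $i\in A$, and use $A_{<i}$, $A_{\le i}$, $A_{>i}$ and $X_A$ in the usual sense.

After slot $i$, $\mathsf{Rx}_F$ sends both other nodes a symbol $K[i]\in\mathcal K[i]$, which is a function of $S_{\le i}$. The alphabets satisfy
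$$\sum_{\ell\le i}\log|\mathcal K[\ell]|\le iC_{\sf FB},\qquad 1\le i\le n. \tag{1}$$
The input $X_i$ is a function of $(W_F,W_N,K^{i-1})$. Each receiver decodes from its own outputs, its own states and $K^n$. The capacity region $\mathcal C(C_{\sf FB})$ is the closure of the set of rate pairs achievable with vanishing average error.

This region lies inside the global-feedback region [3], [4], given by
$$\frac{R_F}{\rho}+\frac{R_N}{p}\le1,\qquad \frac{R_F}{q}+\frac{R_N}{\rho}\le 1. \tag{2}$$
Let $\mathcal F_N$ and $\mathcal F_F$ be the faces on which the first and the second constraint, respectively, are tight. They meet at the unique maximum sum-rate point $\mathbf R^\star$.

## III. Main Results

**Theorem 1.** *For all $\delta_F,\delta_N\in(0,1)$, we have $\mathbf R^\star\in\mathcal C(C_{\sf FB})$ if and only if $C_{\sf FB}\ge h(\delta_F)$. In particular, every smaller feedback rate strictly lowers the sum-capacity.*

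The same method gives the exact feedback requirement along a segment of the boundary.

**Theorem 2.** *A point $(R_F,R_N)\in\mathcal F_N$ lies in $\mathcal C(C_{\sf FB})$ only if $C_{\sf FB}\ge h(\delta_F)R_F/q$. This condition is also sufficient when $\delta_F\le\delta_N$ and $R_F\le pq/(p+q)$.*

Our converse uses compactness and gives no explicit lower bound on the loss. The next theorem limits how far it can be strengthened.

**Theorem 3.** *Fix $\delta_F=\delta_N=\delta\in(0,1)$.*

*(a) If $C_{\sf FB}=h(\delta)-d$, the sum-capacity is within $O(d^2)$ of the global-feedback sum-capacity as $d\downarrow0$.*

*(b) If both receivers may send feedback, heard by all nodes, then a total feedback rate of $\frac{1+\delta}{2+\delta}h(\delta)$ attains $\mathbf R^\star$.*

Thus the equivalence of one-sided and global feedback [2] does not survive a rate budget. For total rates in $[\frac{1+\delta}{2+\delta}h(\delta),\,h(\delta))$, two-sided feedback gives a strictly larger sum-capacity.

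For $\delta_F=\delta_N$, Theorem 1 of [1] asserts $R_F+\beta R_N\le\beta q$ and $\beta R_F+R_N\le \beta q$, where
$$\beta=1+\delta-\frac{\delta D^*}{\min\{\delta,q\}},\qquad h(D^*)=(h(\delta)-C_{\sf FB})^+,\qquad D^*\le\tfrac12 .$$
This fails for every $0<C_{\sf FB}<h(\delta)$. In that range $\beta<1+\delta$, yet Theorem 2 gives achievable points with $R_F=(1+\delta)(q-R_N)>0$.

The implied sum-rate bound also fails for all small $d>0$. It asserts a loss of order $D^*\sim d/\log(1/d)$, contrary to Theorem 3(a). One gap in the proof is step (h) of Claim 4 in [1], which applies a time-averaged probability to every slot.

## IV. Proof of the Converses

**Overview:** Step 1 identifies two kinds of slots whose states must be reported. Steps 2 and 3 show that a code operating on $\mathcal F_N$ looks like a repetition code to $\mathsf{Rx}_N$. Step 4 deduces that slots of the first kind make up a fraction at least $R_F/q$. Step 5 shows that at $\mathbf R^\star$ the two kinds together cover almost all slots.

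**Derivation:** Fix codes with vanishing error whose rates tend to a point of $\mathcal F_N$, and write $R=R_F$. A *set of density $t$* contains each slot independently with probability $t$, independently of $S$ and the messages.

Unless stated otherwise, entropies are conditioned on $W_N$, on $S$, and on the random index sets in use. Sums over random sets are averaged over those sets. Constants in $O(\cdot)$ depend only on $p$ and $q$, unless indicated. We use three elementary facts.

**(F1)** Suppose $A$ contains each element of $J$ independently with probability $t$. For any set function $\psi$,
$$(1-t)\tfrac{d}{dt}\mathbb E\psi(A)=\mathbb E\sum_{j\in J\setminus A}[\psi(A\cup j)-\psi(A)].$$
By submodularity, $H(X_A)$ is concave in $t$. It is also $|J|$-Lipschitz.

**(F2)** Let $\phi$ be concave and differentiable on $[0,1]$, let $\psi$ have bounded second derivative, and fix $x\in(0,1)$. Suppose $\phi\ge\psi-\epsilon^2$ everywhere and $\phi(x)\le\psi(x)+\epsilon^2$, with $\epsilon$ small. Then, for $|s-x|\le\epsilon$,
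$$\phi(s)=\psi(s)+O(\epsilon^2),\qquad \phi'(s)=\psi'(x)+O(\epsilon).$$
Indeed, $\phi(s)\le2\phi(x)-\phi(2x-s)$ gives the first estimate for $|s-x|\le2\epsilon$. Difference quotients with step $\epsilon$ give the second.

**(F3)** By Pinsker's inequality, two bits satisfy $\mathrm{Cov}^2\le I$. Also, extra conditioning moves the posterior of a bit, in mean square, by at most the drop in its entropy.

### Step 1: Slots that must be reported

Let $f(A)=H(X_A|W_N,K^n=k)$ and $g(A)=H(X_A|W_F,K^n=k)$, evaluated at the realized feedback $k$. The function $g$ is not conditioned on $W_N$. Write $\partial_if(A)=f(A\cup i)-f(A)$, and let $T$ have density $p$. Define
$$v_i=\mathbb E_T\,\partial_if(T_{<i}),\qquad u_i=\partial_ig(S_{<i}).$$
Both are functions of $S_{<i}$, hence independent of $S_i$. Let $Q$ be an independent uniform slot.

**Claim 1.** *We have $\mathbb Ef(T)=npR/\rho+o(n)$, and for every $\gamma>0$,*
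$$C_{\sf FB}\ge h(\delta)\Pr(v_Q>\gamma)-o(1).$$
*At $\mathbf R^\star$, we also have $\mathbb Eu_Q\to R_N/\rho$ and*
$$C_{\sf FB}\ge h(\delta)\Pr(\max\{u_Q,v_Q\}>\gamma)-o(1).$$

*Proof.* The chain rule and Fano's inequality give, up to $o(n)$,
$$\mathbb Ef(S)\ge nR_F,\qquad p\sum_i\mathbb Ev_i=\mathbb Ef(T)\le n(p-R_N),$$
$$\mathbb Eg(T)\ge nR_N,\qquad q\sum_i\mathbb Eu_i=\mathbb Eg(S)\le n(q-R_F).$$
Replace $S$ by $T$ one slot at a time, as in the Csiszár sum identity. With $b_i=\mathbb E_T\partial_if(T_{<i}\cup S_{>i})\in[0,v_i]$, this yields
$$\begin{aligned}\mathbb Ef(S)&=\sum_i\mathbb E[pv_i+(S_i-p)b_i]\\&=\rho\sum_i\mathbb Ev_i-\sum_i\mathbb E\big[(1-p)S_i(v_i-b_i)+p(1-S_i)b_i\big].\end{aligned}$$
On $\mathcal F_N$ we have $\rho\sum_i\mathbb Ev_i\le nR+o(n)$. Equality must therefore hold up to $o(n)$, and $\sum_i\mathbb E|b_i-S_iv_i|=o(n)$.

Next let $d_i=\mathbb E_T\partial_if(T_{<i}\cup[n]_{>i})\le b_i$. The same telescoping gives
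$$\sum_i\mathbb E[pv_i+(1-p)d_i]=\mathbb Ef([n])\ge\mathbb Ef(S).$$
Hence $\sum_i\mathbb Ed_i\ge q\sum_i\mathbb Ev_i-o(n)=\sum_i\mathbb Eb_i-o(n)$, and so
$$\sum_i\mathbb E|d_i-S_iv_i|=o(n).\tag{3}$$

Similarly, with $c_i=\mathbb E_T\partial_ig(S_{<i}\cup T_{>i})\in[0,u_i]$,
$$\mathbb Eg(T)=\rho\sum_i\mathbb Eu_i-\sum_i\mathbb E\big[p(1-S_i)(u_i-c_i)+(1-p)S_ic_i\big].$$
At $\mathbf R^\star$, this forces $\mathbb Eu_Q\to R_N/\rho$ and
$$\sum_i\mathbb E|c_i-(1-S_i)u_i|=o(n).\tag{4}$$

The numbers $u_i,v_i,c_i,d_i$ are functions of $(K^n,S_{<i})$. By (3), comparing $d_i$ with $v_i/2$ recovers $S_i$ on $\{v_i>\gamma\}$, with $o(n)$ expected errors in total. At $\mathbf R^\star$, (4) does the same on $\{u_i>\gamma\}$. These events are determined by $S_{<i}$. Now apply Fano's inequality in $nC_{\sf FB}\ge\sum_iI(S_i;K^n|S_{<i})$, where no further conditioning is implied. ∎

### Step 2: Almost every bit is a repetition

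We first need a statement about exactly independent variables.

**Claim 2.** *Let $Y$ be a bit, let $Z_1,\dots,Z_k$ be independent bits, and put $\xi=H(Y)-\sum_jI(Y;Z_j)$. Then $\xi\ge0$ and $\min_jH(Y|Z_j)\le5\xi^{1/8}$.*

*Proof.* Mutual information is superadditive over independent variables, so $\xi\ge0$. Split the $Z_j$ into two vectors $A,B$. Then
$$I(A;B|Y)=I(Y;A,B)-I(Y;A)-I(Y;B)\le\xi.$$
Let $a=\Pr(Y=1)$, and let $P_y,P'_y$ be the laws of $A,B$ given $Y=y$. Independence gives
$$aP_1\otimes P_1'+(1-a)P_0\otimes P_0'-P_{AB}=a(1-a)(P_1-P_0)\otimes(P'_1-P'_0).$$
By Pinsker's inequality, the left side has $\ell_1$ norm at most $\sqrt{2\xi}$.

Put $r_A=\mathbb E|\Pr(Y=1|A)-a|=a(1-a)\|P_1-P_0\|_1$, and define $r_B$ likewise. Then $r_Ar_B\le\sqrt\xi$. Since $|h(x)-h(y)|\le2\sqrt{|x-y|}$, we have $I(Y;A)\le2\sqrt{r_A}$. So in every split, one part carries at most $2\xi^{1/8}$ bits about $Y$.

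Take the first $j$ with $I(Y;Z_{\le j})>2\xi^{1/8}$. Both $Z_{<j}$ and $Z_{>j}$ then carry at most $2\xi^{1/8}$ bits, so $H(Y|Z_j)\le\xi+4\xi^{1/8}$. If there is no such $j$, then $H(Y)\le\xi+2\xi^{1/8}$. ∎

Let $T(t,s)$ contain each slot of $S$ with probability $t$ and each other slot with probability $s$, independently. Define
$$\Phi(t,s)=\frac1n\mathbb Ef(T(t,s)),\qquad \Phi^*(t,s)=R\,\frac{qt+\delta s}{q+\delta s}.$$
By causality,
$$n\Phi(t,s)=(qt+\delta s)\sum_i\mathbb E\,\partial_if(T(t,s)_{<i}).\tag{5}$$
The sum is nonincreasing in $t$, and $\Phi(1,s)=R+o(1)$. Hence $\Phi\ge\Phi^*-o(1)$ uniformly.

The function $t\mapsto\Phi(t,p)-\Phi^*(t,p)$ is concave. By Claim 1 it is $o(1)$ at the interior point $t=p$, so it is uniformly $o(1)$. Thus, for some positive $\kappa=\kappa_n\to0$,
$$\Phi\ge\Phi^*-\kappa\ \text{ everywhere},\qquad \Phi(t,p)\le\Phi^*(t,p)+\kappa\ \text{ for all }t.\tag{6}$$

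Write $\mathcal O(T)=(W_N,S,T,X_T)$.

**Claim 3.** *There are densities $p_n\ge p$ with $p_n\to p$ and the following property. For $T$ of density $p_n$, a rule determined by $\mathcal O(T)$ assigns to each slot $i$ a guess $\hat X_i$ such that:*

1. *$\hat X_i$ is a constant, or is $X_{j(i)}$ plus a constant for some $j(i)\in S$;*
2. *for $i\in S$, we have $j(i)=i$ and $\hat X_i=X_i$;*
3. *$\sum_i\Pr(\hat X_i\ne X_i)=o(n)$.*

*Proof.* Fix a small $\theta>0$ and put $\tau=\sqrt{2h(\theta)}$. Let $\tilde X_i$ be $X_i$ flipped independently with probability $\theta$. Draw $t\in[0,p]$ with probability density proportional to $1/(1-t)$. Put
$$A=T(t,0),\quad B=T(0,s),\quad J=S\setminus A,\quad \mathcal G=(W_N,S,t,A,B,\tilde X_A,X_B).$$
A subscript $\mathcal G$ means evaluation under the realized posterior. All covariances below are conditional on $\mathcal G$, and $\|\cdot\|$ is the Frobenius norm.

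*(i) Choice of $s$.* Let $\Sigma_X$ be the covariance matrix of $X_{S^c}$. By (F1) and (F3),
$$-\frac{d}{ds}\sum_{l\notin S}H(X_l|\mathcal G)\ge\mathbb E\|\Sigma_X\|^2 ,$$
so $\int_0^1\mathbb E\|\Sigma_X\|^2ds\le n$. Hence there is $\epsilon\in[\kappa^{1/2},\kappa^{1/4}]$ such that, at $s=p+\epsilon$,
$$\epsilon\,\mathbb E\|\Sigma_X\|^2\le n/\ln(\kappa^{-1/4})=o(n).\tag{7}$$
Fix this $s$.

*(ii) Received bits are nearly independent.* Let TC denote total correlation, the sum of the marginal entropies minus the joint entropy. By causality, (5), (6) and (F2),
$$\mathrm{TC}(X_S|X_B)\le\frac{q}{\delta s}\,n\Phi(0,s)-n[\Phi(1,s)-\Phi(0,s)]=O(\epsilon^2n).$$
Neither coordinatewise noise nor revealing coordinates increases TC. So $\mathrm{TC}(\tilde X_S|X_B)$ and $\mathrm{TC}(\tilde X_J|\mathcal G)$ are also $O(\epsilon^2n)$.

For fixed $t\in[0,1]$, put $\chi(t)=H(\tilde X_A|X_B)$. Then
$$\mathrm{TC}(\tilde X_S|X_B)=\chi'(0)-\chi(1)=-\int_0^1(1-t)\chi''(t)\,dt,$$
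and $-(1-t)^2\chi''(t)$ is the expected sum of $I_{\mathcal G}(\tilde X_j;\tilde X_{j'})$ over distinct $j,j'\in J$. Therefore the off-diagonal part $\Delta$ of the covariance matrix of $\tilde X_J$ satisfies $\mathbb E\|\Delta\|^2=O(\epsilon^2n)$.

*(iii) Information about erased bits is nearly additive.* For fixed $t$, the quantity $H(X_B|\tilde X_A)/n$ is concave in $s$ and within $h(\theta)$ of $\Phi(t,s)-\Phi(t,0)$. Moreover, $\partial_s\Phi^*(t,p)$ is proportional to $1-t$. By (6), (F1) and (F2), for large $n$ and uniformly in $t$,
$$\Lambda(t):=\frac1n\sum_{l\notin S}H(\tilde X_l|\tilde X_A,X_B)=\alpha(1-t)+O(\tau),$$
where $\alpha$ is a constant. Here replacing $X_l$ by $\tilde X_l$ costs at most $h(\theta)$ per term.

By (F1), $-n(1-t)\Lambda'(t)$ is the expected sum of $I_{\mathcal G}(\tilde X_l;\tilde X_j)$ over $l\notin S$ and $j\in J$. Since $\int_0^p[\Lambda/(1-t)+\Lambda']\,dt=O(\tau)$, averaging over $t$ gives
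$$\mathbb E\sum_{l\notin S}\Big[H_{\mathcal G}(\tilde X_l)-\sum_{j\in J}I_{\mathcal G}(\tilde X_l;\tilde X_j)\Big]=O(\tau n).\tag{8}$$

*(iv) Passing to exact independence.* Marton's inequality [8] states that any law $P$ and any product law $P'$ on $\{0,1\}^k$ admit a coupling with expected Hamming distance at most $\sqrt{kD(P\|P')}$.

Given $\mathcal G$, use it to couple $\tilde X_J$ with a vector $Z$ of independent bits having the same marginals. Generate $Z$ from $(\mathcal G,\tilde X_J)$ and fresh randomness. By (ii), the covariance matrix $\Sigma$ of $\tilde X_J-Z$ has $\mathbb E\operatorname{tr}\Sigma=O(\epsilon n)$.

We have $\Sigma\preceq2\,\mathrm{Cov}(\tilde X_J)+2\,\mathrm{Cov}(Z)\preceq\mathrm{Id}+2\Delta$. Hence $\|\Sigma\|^2\le\operatorname{tr}\Sigma+2\|\Sigma\|\|\Delta\|$, and so
$$\mathbb E\|\Sigma\|^2\le2\,\mathbb E\operatorname{tr}\Sigma+4\,\mathbb E\|\Delta\|^2=O(\epsilon n).$$
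For centered vectors $U,V$ with an independent copy $(U',V')$, we have $\|\mathrm{Cov}(U,V)\|^2=\mathbb E[\langle U,U'\rangle\langle V,V'\rangle]$. Cauchy–Schwarz and (7) therefore give
$$\mathbb E\|\mathrm{Cov}(X_{S^c},\tilde X_J-Z)\|^2\le\big(\mathbb E\|\Sigma_X\|^2\;\mathbb E\|\Sigma\|^2\big)^{1/2}=o(n).\tag{9}$$

The pairs $(\tilde X_l,\tilde X_j)$ and $(\tilde X_l,Z_j)$ have the same marginals, and all their joint probabilities are at least $\theta^2$. Let $a_{lj},a'_{lj}$ be their covariances. As a function of the covariance, mutual information has derivative zero at the origin and second derivative $O(\theta^{-2})$ on this range. The two mutual informations thus differ by at most
$$O(\theta^{-2})\,\big(|a_{lj}|+|a_{lj}-a'_{lj}|\big)\,|a_{lj}-a'_{lj}|.$$
By (8) and (F3), $\mathbb E\sum a_{lj}^2=O(n)$. By (9), $\mathbb E\sum(a_{lj}-a'_{lj})^2=o(n)$. So the absolute differences have expected sum $o(n)$.

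We may now apply Claim 2 to $\tilde X_l$ and $Z$, and transfer the conclusion back to $\tilde X_J$. With (8) and Jensen's inequality, this gives, for large $n$,
$$\mathbb E\sum_{l\notin S}\min_{j\in J}H_{\mathcal G}(X_l|X_j)\le\mathbb E\sum_{l\notin S}\min_{j\in J}H_{\mathcal G}(\tilde X_l|\tilde X_j)=O(\tau^{1/8}n).$$
(If $J$ is empty, the conditioning bit is omitted.) The best guess of one bit from another has the form required by the claim, and its error probability is at most the conditional entropy.

Since $t\le p\le s$, we can generate $\mathcal G$ from $\mathcal O(T(s,s))$ and independent randomness. Fix a good value of that randomness, put $p_n=s$, and let $\theta\to0$ slowly. ∎

### Step 3: The effect of further observations

Let $\pi_i(T)=\Pr(X_i=1|\mathcal O(T))$. For $T$ of any density $t>0$, Fano's inequality and (5) give
$$\begin{aligned}n[R-\Phi(t,t)]+o(n)=H(X_S|X_T)&\overset{(a)}\le\sum_{j\in S}H(X_j|X_T)\\&\overset{(b)}\le\sum_{j\in S}H(X_j|X_{T_{\le j}})=nq\,\frac{1-t}{t}\,\Phi(t,t).\end{aligned}\tag{10}$$
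Call an inequality *tight* if its gap is $o(n)$. Comparing the two ends shows that both (a) and (b) are tight exactly when $\Phi(t,t)=\Phi^*(t,t)+o(1)$. By (6) and Lipschitz continuity, this holds at $t=p_n$.

For $T$ of density $p_n$, let $\Gamma(i)=\{l:j(l)=j(i)\}$ be the *class* of slot $i$ under Claim 3. Set $\Gamma(i)=\emptyset$ if the guess is a constant.

**Claim 4.** *Let $T'$ be an independent set whose density $\sigma$ is bounded away from zero. Put $\hat\pi_i=X_i$ if $T'$ meets $\Gamma(i)$, and $\hat\pi_i=\pi_i(T)$ otherwise. Then*
$$\mathbb E|\pi_Q(T\cup T')-\hat\pi_Q|\to0,$$
*and (10a) is tight for $T\cup T'$.*

*Proof.* Let $\Xi=X\oplus\hat X$. Its expected weight is $o(n)$, and hence so is its entropy.

If $T'$ meets $\Gamma(i)$, estimate $X_i$ from a uniformly chosen member of $T'\cap\Gamma(i)$, using the offsets of Claim 3. Each member of the class is chosen with probability at most $1/|\Gamma(i)|$. The expected total number of errors is thus at most $2\,\mathbb E|\Xi|=o(n)$. This proves the approximation for these slots.

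Let $J\subseteq S$ index the classes that $T'$ meets. Given $\mathcal O(T)$ and $T'$, the vector $X_{T'}$ is a function of $(X_J,\Xi)$. Since (10a) is tight for $T$,
$$\begin{aligned}H(X_{S\setminus J}|X_{T\cup T'})&\ge H(X_S|X_T)-H(X_J|X_T)-H(\Xi)\\&\ge\mathbb E\sum_{j\in S\setminus J}h(\pi_j(T))-o(n).\end{aligned}$$
Together with the preceding paragraph, this shows that (10a) is tight for $T\cup T'$. By (F3), it also proves the approximation for $j\in S\setminus J$.

Claim 3 transfers the approximation to all members of missed classes of size at most $L$, at a total cost of $L\cdot o(n)$. Larger missed classes contain at most $(1-\sigma)^Ln$ slots on average. For slots with constant guesses, both posteriors are close to that constant on average. Letting $n\to\infty$ and then $L\to\infty$ completes the proof. ∎

### Step 4: Counting the repetitions

Take independent sets $T^1,T^2,\dots$ of density $p_n$, with classes $\Gamma^1,\Gamma^2,\dots$. For finite nonempty $M\subset\mathbb N$, put
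$$T^M=\bigcup_{a\in M}T^a,\qquad \pi_M=\pi_Q(T^M),\qquad e_M=|\pi_M-X_Q|.$$
Thus $e_M$ is the posterior probability of the wrong value of $X_Q$. Let $G_{ab}$ indicate that $T^b$ misses $\Gamma^a(Q)$. For use in Step 5, define
$$\lambda_i=\Pr(X_i=1|W_F,S,X_{S_{<i}}),$$
without conditioning on $W_N$.

The countable array consisting of $S_Q,X_Q,u_Q,v_Q,\lambda_Q$, all $\pi_M$, all $G_{ab}$, and all $|\Gamma^a(Q)|\in\{0,1,\dots,\infty\}$ lies in a compact space. Pass to a subsequence along which it converges in law, and keep the same names for the limit. In the limit, Claim 4 states that almost surely
$$e_M=e_a\prod_{b\in M\setminus a}G_{ab}\qquad\text{for every }a\in M.\tag{11}$$
Also $e_a<1$ almost surely, because $\Pr(e_a>1-\gamma)\le\gamma$ for every $n$ and every $\gamma<1/2$. Put $e^*=\sup_ae_a$.

**Claim 5.** *In the limit, almost surely, every $e_a$ lies in $\{0,e^*\}$, and $e_M=\min_{a\in M}e_a$.*

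*Proof.* We first show that the relevant classes are finite. For a set $T$ of density $t$, (F1) gives
$$\mathbb E\,h(\pi_Q(T))=(1-t)\tfrac d{dt}\Phi(t,t).\tag{12}$$
By (6) and (F2), adding a set of small density $\sigma$ to $T^1$ lowers this quantity by $O(\sigma)$ in the limit. By Claim 4, the decrease is at least $\mathbb E[h(e_1);|\Gamma^1(Q)|=\infty]$. Letting $\sigma\to0$ shows that $|\Gamma^a(Q)|<\infty$ almost surely on $\{e_a>0\}$.

Two classes of size at most $L$ are both missed by each further set, independently, with probability at least $(1-p_n)^{2L}$. Hence, for $a\ne b$, almost surely on $\{e_a,e_b>0\}$ some other index $c$ has $G_{ac}=G_{bc}=1$.

Applying (11) to $\{a,c\}$ and to $\{b,c\}$ gives $e_a=e_c=e_b$ and $G_{ca}=G_{cb}=1$. Then $e_{\{a,b,c\}}=e_c>0$, which forces $G_{ab}=1$. The claim now follows from (11). ∎

**Claim 6.** *In the limit, $\Pr(S_Q=0,\ e^*>0)\ge\delta R/q$.*

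*Proof.* Fix $M=[m]$. Claim 4 shows that (10a) is tight for $T^M$. We show that (10b) is tight as well.

By Claim 5, in the limit $\pi_M$ is a Borel function of $(\pi_1,\dots,\pi_m)$. It equals an entry lying in $\{0,1\}$ if there is one, and equals $\pi_1$ otherwise. Approximate this function, in $L^2$ of the limit law, by a continuous function.

Inequality (10b) is tight for each $T^a$. By (F3), on $\{S_Q=1\}$ we may therefore replace each argument $\pi_Q(T^a)$ by $\pi_Q(T^a_{\le Q})$ at vanishing cost. So on this event, for large $n$, $\pi_Q(T^M)$ is approximated arbitrarily well by a function of $W_N$, $S$, $Q$, the sets $T^a$, and the bits they reveal up to time $Q$. The best such approximation in $L^2$ is the conditional expectation $\pi_Q(T^M_{\le Q})$. Hence (10b) is tight for $T^M$.

It follows that $\Phi(t,t)=\Phi^*(t,t)+o(1)$ at $t=1-x$, where $x=(1-p)^m$. From (10), (12) and (F2), in the limit,
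$$\mathbb E[S_Q\,h(e_M)]=\frac{Rqx}{1-\delta x},\qquad \mathbb E\,h(e_M)=\frac{Rqx}{(1-\delta x)^2}.$$
The sequence $(S_Q,e_a)_{a\ge1}$ is exchangeable. Let $\mu$ be the limiting frequency of indices with $e_a>0$. Subtracting the two identities, and using Claim 5 and de Finetti's theorem, we obtain for every $m\ge1$
$$\mathbb E[(1-S_Q)h(e^*)\mu^m]=Rq\sum_{L\ge1}(L-1)\delta^{L-1}(1-p)^{Lm}.\tag{13}$$
These are the moments produced by ARQ, which sends a bit $L$ times with probability $q\delta^{L-1}$.

Apply (13) linearly to the polynomial $1-(1-\mu)^k$, and let $k\to\infty$. Monotone convergence gives
$$\mathbb E[(1-S_Q)h(e^*);\,\mu>0]=Rq\sum_{L\ge1}(L-1)\delta^{L-1}=\delta R/q.$$
Since $h\le1$ and $h(0)=0$, the claim follows. ∎

For every $n$, we have $\mathbb E[h(\pi_Q(T^a))|S,Q]\le v_Q$, since $p_n\ge p$. So in the limit, $e^*>0$ implies $v_Q>0$ almost surely. As $S_Q$ is independent of $v_Q$, Claim 6 yields $\Pr(v_Q>0)\ge R/q$. Applying Claim 1 and letting $\gamma\downarrow0$ proves the converse of Theorem 2.

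### Step 5: An erased slot cannot serve both users

Assume now that the rates tend to $\mathbf R^\star$.

**Claim 7.** *In the limit, $\Pr(S_Q=0,\ 0<\lambda_Q<1,\ e^*>0)=0$.*

*Proof.* Work at finite $n$ with $T=T^1$, and fix small $\gamma,\eta>0$. Let $A$ contain each slot outside $S\cup T$ independently with probability $\eta$, and put $U=T\cup A$.

Draw $W_F'$ afresh from the posterior of $W_F$ given $\mathcal O(T)$. Let $X'$ be the input sequence for $(W_F',W_N)$ under the same $S$. Then $X'_T=X_T$, so
$$\mathcal D=\{i\in U:X_i'\ne X_i\}\subseteq A .$$
Let $\mathcal D_\gamma$ consist of those $i\in\mathcal D$ with $\gamma<\lambda_i<1-\gamma$. In this proof, the implicit conditioning is on $(S,U)$ only.

The tuples $(W_N,X'_U,S,U)$ and $(W_N,X_U,S,U)$ have the same law. Since $\mathsf{Rx}_N$ decodes and $p_n\ge p$, we have $H(W_N|X_U')=o(n)$. Hence
$$\begin{aligned}H(X'_U|W_F,X_S)&\ge H(W_N|W_F,X_S)+H(\mathcal D|W_F,W_N)-o(n)\\&\ge n\delta pR_N/\rho+\mathbb E|\mathcal D|\log(p/\eta)-o(n).\end{aligned}\tag{14}$$
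The first term is $H(W_N)-\mathbb Eg(S)$, evaluated by Claim 1. For the second, note that given the messages and $(S,U)$, the slots of $U\setminus S$ belong to $A$ independently with probability at most $\eta/p$. A specified value of $\mathcal D$ of size $k$ thus has probability at most $(\eta/p)^k$.

For an upper bound, observe that $X'_{U\cap S}$ is known from $X_S$. Describe each bit in $U\setminus S$ with the Bernoulli law of parameter $\eta+(1-2\eta)\lambda_i$, which is known from $(W_F,X_S)$.

The pair $(X_i,\lambda_i)$ is independent of the event $\{i\in U\setminus S\}$. Describing the original bits $X_i$ would therefore cost at most
$$\delta(p_n+\eta)\sum_i\mathbb Eu_i+O(\eta n)=n\delta pR_N/\rho+O(\eta n)+o(n).$$
Each slot of $\mathcal D_\gamma$ adds at most $\log(1/\gamma)$, and each other slot of $\mathcal D$ adds at most $\log(1/\eta)$. Comparing with (14) and using $\mathbb E|\mathcal D|\le\eta n$ gives
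$$\mathbb E|\mathcal D_\gamma|\log(1/\eta)\le O_\gamma(\eta n)+o(n).$$
On the other hand, by construction,
$$\mathbb E|\mathcal D_\gamma|=\eta n\,\mathbb E[e_1;\ S_Q=0,\ \gamma<\lambda_Q<1-\gamma].$$
Let $n\to\infty$, then $\eta\to0$, then $\gamma\to0$. By lower semicontinuity, in the limit $e_1=0$ almost surely on $\{S_Q=0,\,0<\lambda_Q<1\}$. The same holds for every $e_a$ by symmetry. ∎

We can now finish. For every $n$, $\mathbb E[h(\lambda_Q)|S,Q]=u_Q$, and $S_Q$ is independent of $(u_Q,v_Q,\lambda_Q)$. So in the limit, $0<\lambda_Q<1$ implies $u_Q>0$ almost surely, and
$$\Pr(S_Q=0,\ 0<\lambda_Q<1)\ge\delta\,\mathbb Eh(\lambda_Q)=\delta R_N/\rho .$$
By Claim 7, this event and the event in Claim 6 are disjoint up to a null set. Therefore
$$\delta\Pr(\max\{u_Q,v_Q\}>0)\ge\delta\Big(\frac{R_F}q+\frac{R_N}\rho\Big)=\delta .$$
Applying Claim 1 and letting $\gamma\downarrow0$ gives $C_{\sf FB}\ge h(\delta)$. This proves the converse of Theorem 1. ∎

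## V. Proofs of Achievability

All counts below hold with high probability up to sublinear terms, which are absorbed by padding. A block of $m$ states can be reported with $mh(\delta)+o(m)$ bits. Likewise, $k+o(k)$ independent uniformly random linear equations determine $k$ bits, and the coefficients can be fixed by averaging. It suffices to count total feedback, since running many copies of a code after one idle block enforces (1) with negligible rate loss.

**Masked ARQ.** We use the masked retransmissions of [2], arranged in rounds so that the feedback can be compressed. Let $W_F$ have $k$ bits. In each round, send every bit for which $\mathsf{Rx}_F$ has not yet heard a slot, XORed with a *mask*. Each mask is a new random combination of a pool of bits determined by $W_N$. The states are reported after each round.

Stop after $L$ rounds, and supply what remains by erasure coding in $O(k\delta^L)$ slots. As $L\to\infty$, the procedure uses $k/q$ slots. Receiver $\mathsf{Rx}_N$ hears $kp/q$ of them. It hears a given bit at least once with probability
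$$1-\sum_{\ell\ge1} q\delta^{\ell-1}(1-p)^\ell=p/\rho .$$
Differences between slots carrying the same bit thus give it $kp(1/q-1/\rho)$ independent random equations on the pool.

**Theorem 1.** Send $m$ random combinations of $W_N$ and report their states. Then run masked ARQ, taking as the pool the $qm$ combinations heard by $\mathsf{Rx}_F$. That receiver cancels every mask and decodes.

Receiver $\mathsf{Rx}_N$ lacks $q(1-p)m$ bits of the pool, and recovers them if
$$kp(1/q-1/\rho)=q(1-p)m.$$
It then has $\rho m$ equations on $W_N$. With $n=m+k/q$, the rates $(k/n,\rho m/n)$ make both constraints in (2) tight. The feedback rate is $h(\delta)$. ∎

**Theorem 2.** Run masked ARQ with $W_N$ itself as the pool. Then broadcast the $k$ masks of the slots heard by $\mathsf{Rx}_F$, using an erasure code of length $k/p$ and no feedback. Both receivers decode these masks because $p\le q$, so $\mathsf{Rx}_F$ recovers $W_F$.

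Among the masks attached to one bit, the last mask is not a sum of pairwise differences, since such sums have even weight. Hence $\mathsf{Rx}_N$ has $k+kp(1/q-1/\rho)$ independent random equations. With $n=k/q+k/p$, this gives the point of $\mathcal F_N$ with $R_F=pq/(p+q)$, at feedback rate $h(\delta)R_F/q$. Time-sharing with $(0,p)$ covers the rest of the segment. ∎

**Theorem 3(a).** In the scheme for Theorem 1, stop reporting after round $L$. Fill the remaining $k\delta^L/q$ slots with masked random combinations of the $k\delta^L$ undelivered bits. Receiver $\mathsf{Rx}_F$ still decodes.

Receiver $\mathsf{Rx}_N$ hears as many slots as before. Only $k\delta^{2L}$ undelivered bits went unheard by it in the first $L$ rounds. The $W_F$-parts of its observations therefore have rank at most $kp/\rho+k\delta^{2L}$. Eliminating them leaves it short of at most $k\delta^{2L}$ equations, which $k\delta^{2L}/q$ extra slots supply.

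The rate loss is $O(\delta^{2L})$. The feedback rate falls by at least $\frac{1+\delta}{2+\delta}h(\delta)\delta^L$. Choosing the largest $L$ for which this is at least $d$ gives a loss of $O(d^2)$. ∎

**Theorem 3(b).** We mix the two messages and resolve the interference afterwards, an idea from [11]. Let $a_i$ and $b_i$ be random combinations of $W_F$ and $W_N$, respectively, and send $a_i\oplus b_i$ in $m$ slots. Receiver $\mathsf{Rx}_F$ reports all $m$ states. Receiver $\mathsf{Rx}_N$, which hears a set $T$, then reports only on the $\delta m$ slots outside $S$.

Broadcast $b_i$ for $i\in S$ and $a_i$ for $i\in T\setminus S$, using an erasure code. This takes $\rho m/q=(1+\delta)m$ slots and no feedback. Each receiver obtains its own combinations on $S\cup T$, so each rate is $\rho/(2+\delta)$, which is the point $\mathbf R^\star$. The total feedback is $(1+\delta)mh(\delta)$ bits over $(2+\delta)m$ slots. ∎
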